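# A converse to the simple formula for the second-order subdifferential of maximum functions

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J52, 49J53.

*Key words and phrases.* Second-order subdifferential, extended partial second-order subdifferential, maximum function, graphical linear independence, Whitney extension.

## Abstract

Emich and Henrion gave a simple formula for the extended partial second-order subdifferential of a finite maximum of $\mathcal C^2$ functions with affinely independent active partial gradients. We determine how far it extends. Let $f(x,y)$ be locally Lipschitz in $y$, with $\partial_yf$ closed and locally bounded. Suppose that $\partial_yf$ is a simplex at every point, and that the formula holds there with some vectors and matrices in place of gradients and Hessians.

If the matrices are locally bounded, then $f$ is locally, up to a function of $x$, such a maximum of functions $g_i$ with $g_i,\nabla_yg_i\in\mathcal C^1$. Conversely, all these maxima obey the formula. Without parameters this is exactly the original class, and a coarser estimate characterizes the corresponding maxima of $\mathcal C^{1,1}$ functions. Boundedness cannot be omitted: we construct convex functions which obey the formula everywhere and are not locally finite maxima of $\mathcal C^1$ functions.

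## 1 Introduction

Mordukhovich's second-order subdifferential [8] has become a standard tool for stability analysis and for optimality conditions in hierarchical problems such as

$$\min\{\omega(x,y)\mid 0\in\partial_yf(x,y)\}.$$

Its use depends on explicit formulae. For $f=\max_i g_i$ with $g_i\in\mathcal C^2$, Emich and Henrion [2] obtained a particularly simple one, with the help of a chain rule of Mordukhovich and Rockafellar [9]. It reads

$$\tilde\partial^2_yf(x,y,s)(u)=Hu+W(u),\tag{1}$$

where $H$ is a convex combination of partial Hessians and the polyhedral cone $W(u)$ is read off from the gradients and a few signs. Their hypothesis is that the active gradients $\nabla_yg_i$ are *graphically linearly independent*, that is, affinely independent. We call such maxima *nondegenerate*. Later work gave formulae, in general more involved, for convex piecewise linear functions [10] and for degenerate inequality systems [3].

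All these results pass from a representation of $f$ to its second-order subdifferential. To find the limits of (1), one has to go in the opposite direction. The formula makes sense for any function whose subdifferentials are simplices, if $H$ is regarded as an unknown matrix. Which functions satisfy it?

Two converse results are close to this question. When the subdifferential is a singleton, the Mordukhovich criterion and the characterization of strict differentiability [12, Chapter 9] recognize $\mathcal C^{1,1}$ and $\mathcal C^2$ functions. Lewis, Liang and Tian [6] recognize partly smooth prox-regular functions by the graph of the subdifferential being a smooth manifold whose projection has constant rank; the corresponding second-order formula is in [7]. That theory concerns subgradients in the relative interior of the subdifferential. It does not reach the corners of the graph, which produce the sign conditions in (1). We know of no earlier converse that includes them.

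We assume no manifold structure and no continuity of the data in (1). For $f$ locally Lipschitz in $y$, with $\partial_yf$ closed and locally bounded, we prove the following.

* Formula (1) holds everywhere with locally bounded $H$ if and only if $f$ is locally, up to a function of $x$, a nondegenerate maximum of functions with $g_i,\nabla_yg_i\in\mathcal C^1$ (Theorem 11). If $\partial_yf$ is single-valued on a dense set, the inclusion "$\subseteq$" in (1), again with locally bounded $H$, already forces this representation.
* Without parameters, replacing $Hu$ in that inclusion by an error of size $O(\|u\|)$ characterizes the nondegenerate maxima of $\mathcal C^{1,1}$ functions (Theorem 7).
* For finite maxima of $\mathcal C^2$ functions with arbitrary gradients, boundedness of $H$ need not be assumed (Corollary 12).
* In general it must be assumed. For $d\ge2$ there are convex functions on $\mathbb R^d$ which satisfy (1) everywhere, but fail to be locally finite maxima of $\mathcal C^1$ functions along a set of positive $(d-1)$-dimensional measure (Theorem 14).

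The main step is Lemma 5. It shows that, between regions of bounded curvature, a kink of any size generates second-order subgradients of approximately any prescribed norm. Formula (1) forbids these near a vertex of the subdifferential, and this separates the smooth pieces of $f$.

## 2 Basic concepts and notation

We write $\hat N_C$ and $N_C$ for the Fréchet and Mordukhovich normal cones, $\partial$ for the Mordukhovich subdifferential, $D^*$ for the coderivative and $\mathbb B$ for the closed unit ball; see [8, 12]. Points of $\mathbb R^n\times\mathbb R^d$ are denoted by $\xi=(x,y)$, and $\pi\xi:=y$. The case $n=0$ is allowed. Throughout, $U\subseteq\mathbb R^{n+d}$ is open.

**Definition 1.** A function $f:U\to\mathbb R$ is *admissible* if each $f(x,\cdot)$ is locally Lipschitz and $\Phi:=\partial_yf$ is locally bounded, with graph $G$ closed in $U\times\mathbb R^d$. Its extended partial second-order subdifferential [9] at $(\xi,s)\in G$ is

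$$\tilde\partial_y^2f(\xi,s)(u):=\{z\in\mathbb R^{n+d}\mid(z,-u)\in N_G(\xi,s)\}.$$

We let $O$ be the set on which $\Phi$ is single-valued, and write $\Phi(\xi)=\{F(\xi)\}$ for $\xi\in O$.

For $n=0$ every locally Lipschitz function is admissible, and $\tilde\partial_y^2f$ is the usual second-order subdifferential $\partial^2f$.

Let $b_1,\dots,b_m\in\mathbb R^{n+d}$ and $a_i:=\pi b_i$, and let $s=\sum_iv_ia_i$ be a convex combination. For $u\in\mathbb R^d$ put $\alpha_i:=\langle a_i-s,u\rangle$. If $\alpha_i=0$ whenever $v_i>0$, define

$$W(u):=\Big\{\sum_iw_ib_i\ \Big|\ \sum_iw_i=0,\ \ w_i\ge0\text{ if }\alpha_i>0,\ \ w_i=0\text{ if }\alpha_i<0\Big\}.\tag{2}$$

Otherwise put $W(u):=\emptyset$. By [2, Theorem 5], the vectors $w$ occurring here form the set $\partial^2\theta(0,v)\big((\langle a_i,u\rangle)_i\big)$, where $\theta$ is the maximum of coordinates.

**Definition 2.** The data $(b,v)$ are a *frame* at $(\xi,s)\in G$ if the $a_i$ are graphically linearly independent, $\Phi(\xi)=\operatorname{conv}\{a_i\}$ and $s=\sum_i v_ia_i$. We say that (F), (E) or (L) holds at $(\xi,s)$ if, for some frame and some matrix $H$ or number $M$, the respective relation holds for all $u$:

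$$\tilde\partial_y^2f(\xi,s)(u)=Hu+W(u),\tag{F}$$

$$\tilde\partial_y^2f(\xi,s)(u)\subseteq Hu+W(u),\tag{E}$$

$$\tilde\partial_y^2f(\xi,s)(u)\subseteq M\|u\|\mathbb B+W(u).\tag{L}$$

The frame, $H$ and $M$ may depend arbitrarily on $(\xi,s)$. We call $H$ or $M$ *locally bounded* if it is bounded while $\xi$ stays in a compact subset of $U$.

Clearly (F) implies (E), and (E) implies (L) with $M=\|H\|$. By [2, Theorem 10], a nondegenerate maximum of $\mathcal C^2$ functions satisfies (F), with the active gradients as $b_i$ and $H=\nabla(\nabla_y\langle v,g\rangle)^T$.

For a frame, (2) immediately gives:

* **(W1)** $\langle\pi z,u\rangle=\sum_iw_i\alpha_i\ge0$ for $z\in W(u)$.
* **(W2)** If $z\in W(0)$ and $\pi z=0$, then $z=0$.
* **(W3)** If $W(u)\neq\emptyset$ for all $u$, then $s$ is one of the $a_i$.
* **(W4)** If $s=a_j$ and $\langle a_j-a_i,u\rangle>0$ for all $i\ne j$, then $W(u)=\{0\}$.

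We use the following standard facts.

* **(S1)** The relation $z\in\tilde\partial_y^2f(\xi,s)(u)$ is preserved under limits in $(\xi,s,u,z)$.
* **(S2)** A multifunction with locally closed graph has the Aubin property at a point if and only if its coderivative there maps $0$ to $\{0\}$. The modulus is the norm of the coderivative. A locally Lipschitz map $P$ satisfies $D^*P(\xi)(u)=\partial\langle u,P\rangle(\xi)\neq\emptyset$. A locally Lipschitz function whose subdifferential is a singleton throughout an open set is $\mathcal C^1$ there [12, 9.18, 9.19, 9.24, 9.40].
* **(S3)** For a locally closed set $C$, one has $N_{\Theta^{-1}(C)}\subseteq\nabla\Theta^TN_C$ if $\Theta\in\mathcal C^1$ and $N_C\cap\ker\nabla\Theta^T=\{0\}$ [12, Theorem 6.14]. Equality holds if $\Theta$ is strictly differentiable at the point with surjective derivative [8, Theorem 1.17].
* **(S4)** Let $\psi$ be finite and lower semicontinuous on an open convex set containing $y$ and $y+u$. If all its Fréchet subgradients $z$ satisfy $\langle z,u\rangle\ge-c$, then $\psi(y+u)\ge\psi(y)-c$. This follows from the approximate mean value theorem [8, Theorem 3.49].

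## 3 A criterion for nondegenerate maxima of $\mathcal C^{1,1}$ functions

In this section $f$ is admissible. We keep the parameter $x$ in the auxiliary results because it is needed in Section 4.

**Lemma 3.** *Let* (L) *hold at every point of $G$.*

1. *If $(x,y,s)\in G$ and $x_k\to x$, there are $(y_k,s_k)\to(y,s)$ with $(x_k,y_k,s_k)\in G$ for large $k$.*
2. *$\partial^2[f(x,\cdot)](y,s)(u)\subseteq\pi\,\tilde\partial_y^2f(x,y,s)(u)$.*
3. *If $O$ is dense, then $O$ is open and $F$ is locally Lipschitz, with modulus at $\xi$ at most $M(\xi,F(\xi))$. If moreover* (E) *holds everywhere, then $F\in\mathcal C^1$ and $\nabla F^T=H$ on $O$.*

*Proof.* By (L) and (W2), $N_G$ contains no nonzero vector of the form $(x^*,0,0)$. Hence $x\mapsto\operatorname{gr}\Phi(x,\cdot)$ has the Aubin property, which gives 1. Applying (S3) to $(y,s)\mapsto(x,y,s)$ gives 2.

At $\xi\in O$ we have $W\equiv\{0\}$, so $\Phi$ has the Aubin property with modulus at most $M$. Since $\Phi$ is closed and locally bounded, its nearby values lie close to $F(\xi)$. Thus $\Phi$ is Lipschitz near $\xi$ in the Hausdorff distance. The diameter of its values is then continuous and vanishes on a dense set, hence vanishes near $\xi$. Under (E), $\partial\langle u,F\rangle=\{Hu\}$ for all $u$, and (S2) applies. □

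For fixed $x$ and $u$, consider the lower semicontinuous function

$$\psi_u(y):=\min\{\langle u,s\rangle\mid s\in\Phi(x,y)\}.$$

If $z$ is a Fréchet subgradient of $\psi_u$ at $y$ and $s$ attains the minimum, then $(z,-u)$ is a Fréchet normal to $\operatorname{gr}\Phi(x,\cdot)$ at $(y,s)$. Passing to limits, we get

$$\partial\psi_u(y)\subseteq\bigcup_{s\in\Phi(x,y)}\partial^2[f(x,\cdot)](y,s)(u).\tag{3}$$

**Lemma 4.** *Let $U$ be a ball, let $O$ be dense, and let* (L) *hold on $G$ with a common constant $M$. Then*

$$\langle s-s',y-y'\rangle\ge-M\|y-y'\|^2\quad\forall s\in\Phi(x,y),\ s'\in\Phi(x,y'),\tag{4}$$

$$O\text{ is open, and }F\text{ is }M\text{-Lipschitz on every segment in }O.\tag{5}$$

The coderivative tests for monotonicity in [1] take an inequality such as (4) as a hypothesis. Here it has to be derived.

*Proof.* Lemma 3 gives (5). By (3), Lemma 3, (L) and (W1), every subgradient $z$ of $\psi_u$ satisfies $\langle z,u\rangle\ge-M\|u\|^2$. So $\psi_u(y+u)\ge\psi_u(y)-M\|u\|^2$ by (S4). Taking $u=y'-y$ proves (4) when $(x,y)\in O$.

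In general, let $y_0:=(y+y')/2$. Choose $\xi_k\in O$ with $\xi_k\to(x,y_0)$ and $F(\xi_k)\to s_0$. By Lemma 3, we can approximate $(y,s)$ and $(y',s')$ by points of $\operatorname{gr}\Phi(x_k,\cdot)$. The case already proved yields, in the limit,

$$\langle s-s_0,y-y_0\rangle\ge-M\|y-y_0\|^2,\qquad\langle s'-s_0,y'-y_0\rangle\ge-M\|y'-y_0\|^2.$$

Adding these inequalities gives (4). □

A monotone map is single-valued almost everywhere in the interior of its domain [12, Theorem 12.66]. Hence (4) implies that $O$ is dense in every slice $x=\text{const}$ of $U$.

The constants in the next lemma do not depend on the size of the kink.

**Lemma 5.** *Let $\Phi$ be convex-valued and satisfy* (4) *and* (5). *Let $(x,y_0)\in U\setminus O$, $\|u\|=1$ and $R\ge0$. Then there are pairs $(y^*,u')$ arbitrarily close to $(y_0,u)$, together with $s\in\Phi(x,y^*)$ and $z\in\partial^2[f(x,\cdot)](y^*,s)(u')$, such that*

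$$\big|\,\|z\|-R\,\big|\le2M+1.$$

*Proof.* We work in the slice and omit $x$. Choose $y_1\in O$ close to $y_0$ such that $u_1:=(y_0-y_1)/\|y_0-y_1\|$ is close to $u$. Take a small closed ball in $O$ centred at $y_1$, and translate it in direction $u_1$ until it first meets the complement of $O$. This happens before its centre reaches $y_0$.

We obtain an open ball $B\subseteq O$ with a boundary point $y^*\notin O$. The outer unit normal $\nu$ at $y^*$ satisfies $\langle\nu,u_1\rangle\ge0$, because this is the first contact. Put $u':=u_1+\eta\nu$ with small $\eta>0$. Then $\langle u',\nu\rangle>0$ and $\|u'\|\le2$.

By (5), $F|_B$ has a limit $s^*\in\Phi(y^*)$ at $y^*$. If $\langle h,\nu\rangle<0$, then $y^*+th\in B$ for small $t>0$, and (4) gives $\langle s^*-s,h\rangle\ge0$ for all $s\in\Phi(y^*)$. Since $y^*\notin O$, it follows that

$$\Phi(y^*)=s^*+[0,\tau]\nu\quad\text{with }\tau>0.$$

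In particular, $\psi:=\psi_{u'}$ satisfies $\psi(y^*)=\langle u',s^*\rangle$. We claim that

$$\liminf_{e\to0}\frac{\psi(y^*+e)-\psi(y^*)-R\langle\nu,e\rangle}{\|e\|}\ge-M\|u'\|.\tag{6}$$

Consider $e_k=t_kh_k$ with $t_k\downarrow0$ and unit vectors $h_k\to h$.

Suppose first that $\langle h,\nu\rangle>0$. By (4), every cluster point of elements $s_k\in\Phi(y^*+e_k)$ maximizes $\langle\cdot,h\rangle$ on $\Phi(y^*)$, and so equals $s^*+\tau\nu$. The quotient in (6) then tends to $+\infty$.

Suppose next that $\langle h,\nu\rangle\le0$. For any $\lambda>0$, the point $p_k:=y^*+t_k(h_k-\lambda u')$ lies in $B$ for large $k$. By (4) and (5),

$$\psi(y^*+e_k)\ge\langle u',F(p_k)\rangle-M\lambda t_k\|u'\|^2\ge\psi(y^*)-Mt_k\|u'\|\,(1+2\lambda\|u'\|).$$

Since $\lambda$ is arbitrary and $-R\langle\nu,h\rangle\ge0$, this proves (6).

Thus $y^*$ is a local minimizer of $\psi-R\langle\nu,\cdot\rangle+(2M+1)\|\cdot-y^*\|$. The sum rule provides $z\in\partial\psi(y^*)$ with $\|z-R\nu\|\le2M+1$. Now apply (3). □

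We can now recover the smooth pieces of $f$.

**Proposition 6.** *Let $U$ be a ball and assume* (4) *and* (5). *Let* (L) *hold at every point of $G$, with a constant that may depend on the point. Fix $\bar\xi\in U$, and let $a_1,\dots,a_m$ be the vertices of $\Phi(\bar\xi)$. Then there are an open ball $V$ around $\bar\xi$, open sets $O_j\subseteq O$ with closures $\Omega_j\ni\bar\xi$, unit vectors $e_j=(0,u_j)$ and open convex cones $K_j\ni e_j$ with the following properties.*

1. *$((\Omega_j\cap V)+K_j)\cap V\subseteq O_j$.*
2. *Any $\xi,\xi'\in\Omega_j$ near $\bar\xi$ are joined by two segments, of total length at most a constant times $\|\xi-\xi'\|$, which lie in $O_j$ except possibly for $\xi$ and $\xi'$. Near $\bar\xi$, the map $F|_{O_j}$ extends to a Lipschitz map $F_j$ on $\Omega_j$, and $F_j(\bar\xi)=a_j$.*
3. *Let $g_1,\dots,g_m$ be functions near $\bar\xi$ such that $g_j=f$ on $\Omega_j$, $\nabla_yg_j$ exists and is continuous, and $\nabla_yg_j(\bar\xi)=a_j$. Then $f=\max_jg_j$ and $\Omega_j=\{g_j=f\}$ near $\bar\xi$.*

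*Proof.* Choose $\gamma>0$, unit vectors $u_j$ and open convex cones $C_j\ni u_j$ in $\mathbb R^d$ such that

$$\langle a_j-a_i,h\rangle\ge4\gamma\|h\|\quad\forall h\in\operatorname{cl}C_j,\ i\ne j.\tag{7}$$

Put $O_j:=\{\xi\in O\mid\|F(\xi)-a_j\|<\gamma\}$. We shrink $V$ finitely many times below.

*Step 1: gradients accumulate only at vertices.* Let $\xi_k\in O$ with $\xi_k\to\bar\xi$ and $F(\xi_k)\to s$. By (5) and (S2), $D^*F(\xi_k)(u)$ contains a vector of norm at most $M\|u\|$ for every $u$. By (S1), (L) and (W3), $s$ is a vertex. Hence we may assume $O\cap V\subseteq\bigcup_jO_j$. Density of $O$ then gives $V\subseteq\bigcup_j\Omega_j$.

A point $\xi\in V\setminus\Omega_j$ can be approached within its slice, with limiting direction $u_j$, by points of $O$. These eventually lie in $\bigcup_{i\ne j}O_i$. From (4) and (7) we obtain

$$\langle s,u_j\rangle\le\langle a_j,u_j\rangle-3\gamma\quad\forall\xi\in V\setminus\Omega_j,\ s\in\Phi(\xi).\tag{8}$$

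In particular, $\bar\xi\in\Omega_j$ for all $j$.

*Step 2: there are no small kinks near a vertex.* We show that, for small $V$,

$$\xi\in V,\quad\Phi(\xi)\subseteq a_j+\gamma\operatorname{int}\mathbb B\quad\Longrightarrow\quad\xi\in O_j.\tag{9}$$

Otherwise there are $\xi_k\to\bar\xi$ outside $O$ which satisfy the inclusion in (9). By upper semicontinuity, it also holds in a neighbourhood of each $\xi_k$. Let $\bar M$ be the constant in (L) at $(\bar\xi,a_j)$. Lemma 5 with $R=\bar M+2M+2$, combined with Lemma 3, yields

$$z_k\in\tilde\partial_y^2f(\xi_k',s_k)(u'_k),\qquad\xi_k'\to\bar\xi,\quad u_k'\to u_j,\quad\|s_k-a_j\|<\gamma,$$

$$\bar M+1\le\|\pi z_k\|\le\bar M+4M+3.$$

We may assume $s_k\to s$. If $(z_k)$ were unbounded, then dividing by $\|z_k\|$ and passing to a limit would contradict (L) and (W2). So there is $z\in\tilde\partial_y^2f(\bar\xi,s)(u_j)$ with $\|z\|\ge\bar M+1$.

In particular, $W(u_j)\ne\emptyset$ at $(\bar\xi,s)$. Every index with $v_i>0$ therefore satisfies

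$$\langle a_i,u_j\rangle=\langle s,u_j\rangle\ge\langle a_j,u_j\rangle-\gamma.$$

By (7), $s=a_j$. Now (L) and (W4) give $\|z\|\le\bar M$, a contradiction.

*Step 3: the cone property in $y$.* We show that $\xi+(0,h)\in O_j$ if $\xi\in\Omega_j$ is near $\bar\xi$ and $h\in C_j$ is small. Otherwise (9) gives $\xi_k\in\Omega_j$ and $h_k\in C_j$ with $\xi_k\to\bar\xi$ and $h_k\to0$, and elements $s_k'\in\Phi(\xi_k+(0,h_k))$ with $\|s_k'-a_j\|\ge\gamma$.

Let $s_k\in\Phi(\xi_k)$ be a cluster value of $F|_{O_j}$ at $\xi_k$. Step 1 shows that $s_k\to a_j$. By (4), a cluster point $s'\in\Phi(\bar\xi)$ of $(s_k')$ satisfies $\langle s'-a_j,h\rangle\ge0$ for some unit vector $h\in\operatorname{cl}C_j$. Then (7) forces $s'=a_j$, a contradiction.

*Step 4: the cone property in $(x,y)$.* Let $\xi\in\Omega_j\cap V$, and choose $s\in\Phi(\xi)$ with $\|s-a_j\|\le\gamma$. By (8), all points of $G$ near $(\xi,s)$ lie over $\Omega_j$. Hence

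$$\hat N_{\Omega_j}(\xi)\times\{0\}\subseteq\hat N_G(\xi,s).$$

By (S1), (L) and (W2), $N_{\Omega_j}(\bar\xi)$ contains no nonzero vector $(x^*,0)$. So $x\mapsto\{y\mid(x,y)\in\Omega_j\}$ has the Aubin property at $\bar\xi$, say with constant $\ell$.

Let $(x,y)\in\Omega_j$ and $(x',y')$ be near $\bar\xi$. There is $(x',y'')\in\Omega_j$ with $\|y''-y\|\le\ell\|x'-x\|$. If $(x',y')-(x,y)$ lies in a sufficiently narrow open cone $K_j$ around $e_j$, then $y'-y''\in C_j$. Step 3 now proves assertion 1.

For assertion 2, join $\xi$ and $\xi'$ to $\xi+\lambda\|\xi-\xi'\|e_j$, where $\lambda$ is so large that $\lambda e_j+\mathbb B\subseteq K_j$. The Lipschitz extension then exists by (5), and $F_j(\bar\xi)=a_j$ by Step 1.

*Step 5: proof of assertion 3.* Take a ball $V'\subseteq V$ around $\bar\xi$ on which $\langle\nabla_yg_j,u_j\rangle>\langle a_j,u_j\rangle-\gamma$. Fix $t_0>0$ with $\bar\xi+t_0e_j\in V'$. This point lies in $O_j$, so $\xi+t_0e_j\in V'\cap O_j$ for all $\xi$ near $\bar\xi$.

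If $\xi\notin\Omega_j$, let $t\in(0,t_0]$ be minimal with $\xi+te_j\in\Omega_j$. The functions $f$ and $g_j$ agree at that point. Applying (8) and the mean value theorem for Lipschitz functions on the segment, we find $f(\xi)-g_j(\xi)\ge2\gamma t>0$. Since the $\Omega_j$ cover $V$, assertion 3 follows. □

**Theorem 7.** *For a locally Lipschitz function $f$ on an open set $U\subseteq\mathbb R^d$, the following are equivalent.*

(a) *$\partial f$ is single-valued on a dense set, and* (L) *holds at every point of $\operatorname{gr}\partial f$ with locally bounded $M$.*

(b) *Near every point of $U$, $f$ is a nondegenerate maximum of finitely many $\mathcal C^{1,1}$ functions.*

*Proof.* Assume (a). By Lemma 4, Proposition 6 applies near any point. Integrating along the segments of its assertion 2 gives, locally,

$$|f(y')-f(y)-\langle F_j(y),y'-y\rangle|\le C\|y'-y\|^2\quad\forall y,y'\in\Omega_j.$$

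This estimate and the Lipschitz continuity of $F_j$ are the hypotheses of Whitney's $\mathcal C^{1,1}$ extension theorem [13, Chapter VI, Theorem 4]. It provides $g_j\in\mathcal C^{1,1}$ with $g_j=f$ and $\nabla g_j=F_j$ on $\Omega_j$ near the point. Assertion 3 of the proposition gives (b).

Assume (b), and let $M$ be a local Lipschitz constant of the $\nabla g_i$. Then (4) holds locally, so $O$ is dense. Let $(z,-u)\in\hat N_G(y,s)$, and write $s=\sum_i v_ia_i$ in terms of the active gradients $a_i$. Varying $s$ in $\Phi(y)$ shows that all $\alpha_i\ge0$. As $\sum_i v_i\alpha_i=0$, we have $\alpha_i=0$ whenever $v_i>0$.

Let $h$ satisfy $\langle a_i-s,h\rangle\le0$ for all active $i$. Equality then holds whenever $v_i>0$. By nondegeneracy there is a curve $y(t)=y+th+o(t)$ along which $g_i-g_l=t\langle a_i-a_l,h\rangle$ for all $i,l$ active at $y$. Hence $\sum_iv_i\nabla g_i(y(t))\in\Phi(y(t))$ for small $t\ge0$, and so $\langle z,h\rangle\le M\|u\|\|h\|$. By polarity, $z\in\operatorname{cone}\{a_i-s\}+M\|u\|\mathbb B$. Thus

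$$\Big\|z-\sum_iw_ia_i\Big\|\le M\|u\|,\qquad\sum_iw_i=0,\qquad w_i\ge0\text{ if }v_i=0.$$

Put $v_i=w_i=0$ for inactive indices, and pass to limits of such Fréchet normals. By nondegeneracy, $v$ converges and $w$ stays bounded. An index with positive limiting $v_i$ has limiting $\alpha_i=0$. An index with negative limiting $\alpha_i$ is eventually inactive, so $w_i=0$. An index with positive limiting $\alpha_i$ eventually has $v_i=0$, so $w_i\ge0$. This is (L). □

A classical function (cf. [11]) shows that the density assumption is needed.

**Example 8.** Let $A\subseteq\mathbb R$ be measurable, with both $A$ and its complement of positive measure in every interval. Put $f(y):=\int_0^y\mathbf 1_A$. For $0<s<1$, the function $f(y)-sy$ is nowhere monotone, so its local minimizers are dense. Hence $G=\mathbb R\times[0,1]$, and (E) holds everywhere with $H=0$. Yet $f$ is nowhere locally a finite maximum of $\mathcal C^1$ functions.

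## 4 A characterization of the functions obeying the simple formula

With parameters, the appropriate class is slightly larger than $\mathcal C^2$.

**Definition 9.** A function $g$ is *of class $\mathcal C^2_y$* if $g$ and $\nabla_yg$ are of class $\mathcal C^1$ in $(x,y)$.

For $n=0$ this is $\mathcal C^2$. We need an extension lemma for this class. Its proof combines reflection in the manner of Hestenes [5] with the regularized distance, as in Stein's extension operator [13].

**Lemma 10.** *Let $\Omega\ni\bar\xi$ be closed, and let $K$ be an open convex cone containing a unit vector $e=(0,u)$. Suppose that $((\Omega\cap V)+K)\cap V\subseteq\operatorname{int}\Omega$ for a neighbourhood $V$ of $\bar\xi$. Near $\bar\xi$, let $h$ be continuous on $\Omega$ and of class $\mathcal C^2_y$ on $\operatorname{int}\Omega$, and let $\nabla h$ and $\nabla\nabla_yh$ extend continuously to $\Omega$. Then $h$ has a $\mathcal C_y^2$ extension to a neighbourhood of $\bar\xi$.*

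*Proof.* By [13, Chapter VI, Theorem 2], there is a smooth function $\delta$ on the complement of $\Omega$, comparable to the distance from $\Omega$, with $\|\nabla\delta\|\le C$ and $\|\nabla^2\delta\|\le C/\delta$. After multiplying $\delta$ by a large constant, we have $\xi+te\in\operatorname{int}\Omega$ for all $\xi\notin\Omega$ near $\bar\xi$ and $\delta(\xi)\le t\le3\delta(\xi)$. Put $g:=h$ on $\Omega$, and elsewhere

$$g(\xi):=\sum_{k=1}^3\beta_k\,h(\xi_k),\qquad\xi_k:=\xi+k\delta(\xi)e,\qquad\beta:=(3,-3,1).$$

Note that $\sum\beta_k=1$ and $\sum k\beta_k=\sum k^2\beta_k=0$. Let $p$ be any coordinate and $q$ a $y$-coordinate. With the derivatives of $h$ evaluated at $\xi_k$, we have

$$\partial_pg=\sum_k\beta_k\big[\partial_ph+k\,\partial_eh\,\partial_p\delta\big],$$

$$\partial_p\partial_qg=\sum_k\beta_k\big[\partial_p\partial_qh+k(\partial_e\partial_qh\,\partial_p\delta+\partial_p\partial_eh\,\partial_q\delta)+k^2\partial_e^2h\,\partial_p\delta\,\partial_q\delta+k\,\partial_eh\,\partial_p\partial_q\delta\big].$$

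All these derivatives exist because $q$ and $e$ are $y$-directions.

Let $\xi$ tend to a boundary point of $\Omega$. By the mean value theorem and the continuity of $\partial_e^2h$,

$$\sum_kk\beta_k\,\partial_eh(\xi_k)=3\big[\partial_eh(\xi_1)-2\partial_eh(\xi_2)+\partial_eh(\xi_3)\big]=o(\delta).$$

Together with the identities for $\beta$, this shows that $g$, $\nabla g$ and $\nabla\nabla_yg$ tend to the boundary values of $h$, $\nabla h$ and $\nabla\nabla_yh$.

Locally, a line with direction in $K$ meets the boundary of $\Omega$ at most once. So a continuous function which is $\mathcal C^1$ off the boundary, with continuously extendable gradient, has continuous partial derivatives along a basis chosen in $K$. It is therefore $\mathcal C^1$. Apply this first to $g$ and then to $\nabla_yg$. □

**Theorem 11.** *For an admissible function $f:U\to\mathbb R$, the following are equivalent.*

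(a) *The formula* (F) *holds at every point of $G$, with locally bounded $H$.*

(b) *$\partial_yf$ is single-valued on a dense set, and the estimate* (E) *holds at every point of $G$, with locally bounded $H$.*

(c) *Near every point of $U$,*

$$f(x,y)=c(x)+\max_{i=1,\dots,m}g_i(x,y),$$

*where $c$ is some function, the $g_i$ are of class $\mathcal C^2_y$, and the maximum is nondegenerate.*

*Proof.* (c)⇒(a). Fix $(\xi,s)\in G$, discard the inactive functions and write $s=\nabla_yg(\xi)^Tv$. By nondegeneracy, the map

$$(\xi',v')\mapsto(\xi',\nabla_yg(\xi')^Tv')$$

is locally a $\mathcal C^1$ embedding of $\mathbb R^{n+d}\times\{\sum_i v_i'=1\}$. Near $(\xi,s)$, the graph $G$ is the image of

$$Q:=\{(\xi',v')\mid v'\in\partial\theta(g(\xi'))\}.$$

Complete the embedding to a local diffeomorphism and apply (S3). With $H:=\nabla(\nabla_y\langle v,g\rangle)(\xi)^T$, this gives

$$(z,-u)\in N_G(\xi,s)\iff(z-Hu,-\nabla_yg(\xi)u)\in N_Q(\xi,v).$$

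The map $\partial\theta$ depends only on the differences of the coordinates, and the differences $g_i-g_1$, $i\ge2$, have linearly independent gradients. So (S3) also gives

$$N_Q(\xi,v)=\{(\nabla g(\xi)^Tw,-p)\mid w\in\partial^2\theta(0,v)(p)\}.$$

By [2, Theorem 5], this is (F). The matrices $H$ are locally bounded.

(a)⇒(b). We must show that $O$ is dense. Given $\xi$, choose a vertex $a_j$ of $\Phi(\xi)$ and $u$ as in (W4). Then $\tilde\partial_y^2f(\xi,a_j)(u)=\{Hu\}$. So there are $(z_k,-u_k)\in\hat N_G(\xi_k,s_k)$ with

$$(\xi_k,s_k,z_k,u_k)\to(\xi,a_j,Hu,u).$$

Fréchet normality implies $\langle s'-s_k,u_k\rangle\ge0$ for all $s'\in\Phi(\xi_k)$. Thus no $\alpha_i$ is negative in the frame at $(\xi_k,s_k)$. If $\xi_k\notin O$, the convex cone $W(u_k)$ of that frame therefore contains a unit vector $p_k$. By (F),

$$z_k+p_k\in\tilde\partial_y^2f(\xi_k,s_k)(u_k).$$

If this happened infinitely often, (S1) would produce a second element of $\tilde\partial_y^2f(\xi,a_j)(u)$. Hence $\xi_k\in O$ for large $k$.

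(b)⇒(c). Fix $\bar\xi=(\bar x,\bar y)$. By Lemma 4, conditions (4) and (5) hold on a ball around $\bar\xi$. This is the only use of the boundedness of $H$. We apply Proposition 6 and work near $\bar\xi$. Its assertion 1 implies that $O_j=\operatorname{int}\Omega_j$ there.

By Lemma 3 and (5), $F$ is $\mathcal C^1$ on $O$ with bounded derivative. Let $\xi_k\in O_j$ with $\xi_k\to\xi$ and $\nabla F(\xi_k)^T\to H'$. By (S1),

$$H'u\in\tilde\partial_y^2f(\xi,F_j(\xi))(u)\quad\forall u.$$

By (E) and (W3), $F_j(\xi)$ is a vertex of $\Phi(\xi)$. By (W4), $H'u=H(\xi,F_j(\xi))u$ on a nonempty open set of vectors $u$. So $H'$ depends only on $\xi$ and $j$. Consequently $\nabla F|_{O_j}$ extends continuously to $\Omega_j$.

Fix a small $t_0>0$, and put $y_j:=\bar y+t_0u_j$ and $c_j(x):=f(x,y_j)$. For $(x,y)\in\Omega_j$ sufficiently near $\bar\xi$, the segment from $(x,y)$ to $(x,y_j)$ lies in $O_j$, except possibly for its initial point. Hence

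$$f(x,y)-c_j(x)=\int_0^1\langle F_j(x,y_j+t(y-y_j)),\,y-y_j\rangle\,dt.$$

This function satisfies the assumptions of Lemma 10 on $\Omega_j$. Let $\hat g_j$ be a $\mathcal C^2_y$ extension. Assertion 3 of Proposition 6 gives

$$f(x,y)=\max_j\{\hat g_j(x,y)+c_j(x)\},\tag{10}$$

where the $j$-th function is active exactly on $\Omega_j$. Since $\nabla_y\hat g_j(\bar\xi)=a_j$, this maximum is nondegenerate near $\bar\xi$. It remains to show that $\chi:=c_j-c_1$ is $\mathcal C^1$ near $\bar x$ for each $j\neq1$.

Put $q:=\hat g_1-\hat g_j$. For small $t>0$, the points $\bar\xi+te_j$ and $\bar\xi+te_1$ lie in the open sets $O_j$ and $O_1$. So, for $x$ sufficiently near $\bar x$,

$$q(x,\bar y+tu_j)\le\chi(x)\le q(x,\bar y+tu_1).$$

Thus $\chi$ is continuous at $\bar x$.

By nondegeneracy there is $\xi'=(\bar x,y')$ near $\bar\xi$ at which exactly the indices $1$ and $j$ are active. The $\Omega_i$ are closed, so no other index is active near $\xi'$. There,

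$$\Gamma:=\Omega_1\cap\Omega_j=\Theta^{-1}(\operatorname{gr}\chi),\qquad\Theta(x,y):=(x,q(x,y)),$$

and $\Theta$ is a $\mathcal C^1$ submersion. It follows that $\operatorname{gr}\chi$ is locally closed, and that each $(x,\chi(x))$ with $x$ near $\bar x$ is the image of some $\xi\in\Gamma$ near $\xi'$.

Let $s(\xi)$ be the midpoint of the segment $\Phi(\xi)$ for $\xi\in\Gamma$. By (10), all points of $G$ near $(\xi,s(\xi))$ lie over $\Gamma$. Comparing Fréchet normals and passing to limits, we obtain

$$N_\Gamma(\xi)\subseteq\tilde\partial_y^2f(\xi,s(\xi))(0)\subseteq W(0).$$

Here $W(0)$ is a line containing no nonzero vector $(x^*,0)$. By (S3), the normal cone to $\operatorname{gr}\chi$ at $(x,\chi(x))$ also lies in a line of this kind. By (S2), $\chi$ is Lipschitz near $x$ and $\partial\chi(x)$ is a singleton. This holds for all $x$ near $\bar x$, so $\chi\in\mathcal C^1$. Now (c) follows from (10) with $c:=c_1$ and $g_j:=\hat g_j+c_j-c_1$. □

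For finite maxima of smooth functions, a purely pointwise hypothesis suffices.

**Corollary 12.** *Let $f$ be a finite maximum of $\mathcal C^2$ functions on $U$, with no condition on their gradients. Then* (E) *holds at every point of $G$ if and only if $f$ satisfies condition* (c) *of Theorem 11.*

*Proof.* The "if" part is contained in Theorem 11. Conversely, let $M$ be a local bound for the Hessians of the given functions. Then (4) holds locally, so $O$ is dense. By Lemma 3, $O$ is open and $F\in\mathcal C^1$. On a dense open set, $f$ coincides locally with one of the given functions. Hence $\|\nabla F\|\le M$ on $O$, which gives (5). The proof of (b)⇒(c) now applies. □

**Remark 13.** For $n\geq1$, the class $\mathcal C^2_y$ in Theorem 11 cannot be replaced by $\mathcal C^2$. Take $f(x,y)=\max\{0,y-h(x)\}$ with $h\in\mathcal C^1\setminus\mathcal C^2$. Then $f$ satisfies (c), and $\partial_yf$ is multivalued exactly on $\operatorname{gr}h$. Local nondegenerate $\mathcal C^2$ representations would make $h$ of class $\mathcal C^2$ by the implicit function theorem.

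For $n=0$ and a single-valued subdifferential, the boundedness of $H$ is automatic by Lemma 3. This fails as soon as segments occur as subdifferentials.

**Theorem 14.** *Let $d\ge2$, and let $Z\subseteq\mathbb R^{d-1}$ be closed and nowhere dense. There is a convex function $f:\mathbb R^d\to\mathbb R$ with the following properties.*

1. (F) *holds at every point of $\operatorname{gr}\partial f$, with $m\le2$.*
2. *The points near which $f$ is not a finite maximum of $\mathcal C^1$ functions are exactly those of $\{0\}\times Z$.*

*For $Z=\{0\}$, the function can be chosen semialgebraic.*

*Proof.* Write $y=(t,r)\in\mathbb R\times\mathbb R^{d-1}$. Choose a smooth $\varepsilon\ge0$ with bounded Hessian and zero set $Z$, such that $\nabla\varepsilon$ and $\nabla^2\varepsilon$ vanish on $Z$. A rapidly convergent sum of bump functions will do. Define

$$f(t,r):=\max_{|\sigma|\le1}\{\sigma t+\varepsilon(r)\rho(\sigma)\},\qquad\rho(\sigma):=\begin{cases}\tfrac34-\sigma^2&|\sigma|\le\tfrac12,\\1-|\sigma|&|\sigma|\ge\tfrac12.\end{cases}\tag{11}$$

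The function $\rho$ is concave, of class $\mathcal C^{1,1}$, and nonnegative on $[-1,1]$. Adding a large multiple of $\|r\|^2$ makes $f$ convex and affects neither assertion. For $Z=\{0\}$ we may instead take $\varepsilon(r)=\|r\|^4$, for which (11) is itself convex and semialgebraic. It therefore suffices to prove 1 and 2 for (11).

Evaluating the maximum gives

$$f(t,r)=\frac{t^2}{4\varepsilon(r)}+\frac{3\varepsilon(r)}4\quad\text{if }|t|<\varepsilon(r),\qquad f(t,r)=|t|\quad\text{otherwise}.\tag{12}$$

Where $|t|=\varepsilon(r)>0$, the two expressions agree and have $t$-derivatives $\pm\frac12$ and $\pm1$. Thus, outside $\{0\}\times Z$, $f$ is locally a nondegenerate maximum of at most two smooth functions, and (F) holds.

A number $\sigma$ attains the maximum in (11) if and only if $t+\varepsilon(r)\rho'(\sigma)\in N_{[-1,1]}(\sigma)$. The corresponding gradients $(\sigma,\rho(\sigma)\nabla\varepsilon(r))$ already form a convex set. Indeed, $\rho$ is affine on the interval of maximizers if $\varepsilon(r)>0$, and $\nabla\varepsilon(r)=0$ otherwise. With $f_0(t,r):=|t|$, we conclude that

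$$\operatorname{gr}\partial f=\Psi^{-1}(\operatorname{gr}\partial f_0),\qquad\Psi(t,r,\sigma,\eta):=\big(t+\varepsilon(r)\rho'(\sigma),\ r,\ \sigma,\ \eta-\rho(\sigma)\nabla\varepsilon(r)\big).$$

Every point with $r\in Z$ is fixed by $\Psi$. On shrinking neighbourhoods of such a point, the Lipschitz constant of $\Psi-\mathrm{id}$ tends to zero, because $\rho'$ is Lipschitz and $\varepsilon$, $\nabla\varepsilon$, $\nabla^2\varepsilon$ vanish on $Z$. So $\Psi$ is strictly differentiable there, with the identity as its derivative. By (S3), $\partial^2f=\partial^2f_0$ at these points. Since $f_0=\max\{t,-t\}$ satisfies (F), assertion 1 follows.

Let $\bar r\in Z$. As $Z$ is nowhere dense, (12) shows that the gradients of $f$ near $(0,\bar r)$ accumulate at every point of $[-\frac12,\frac12]\times\{0\}$. For a finite maximum of $\mathcal C^1$ functions, the gradient at a point of differentiability is that of an active function, so only finitely many such limits can occur. This proves assertion 2. □

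The set $Z$ may have positive measure. The resulting dimension $d-1$ is the largest possible for convex functions: by Lemma 3, a convex function satisfying (F) everywhere is $\mathcal C^2$ near each point of differentiability, and its other points form a set of Hausdorff dimension at most $d-1$. Examples in a related spirit, separating strict twice epi-differentiability from partial smoothness, were given by Hang and Sarabi [4].

Our last example shows that Theorem 11 tolerates neither a single exceptional point of $G$ nor dependent vectors in the frame.

**Example 15.** Let $f(t,r):=\max\{t,-t,r^4\}$ on $\mathbb R^2$. At the origin its gradients accumulate at the collinear points $(1,0)$, $(-1,0)$ and $(0,0)$. So it has no nondegenerate representation there.

Away from the origin the given representation is nondegenerate, and (F) holds with matrices $H$ that are bounded on bounded sets. Moreover, $f$ has the form (11) with $\rho(\sigma)=1-|\sigma|$ and $\varepsilon(r)=r^4$. The argument with $\Psi$ applies locally and gives (F) with $H=0$ at the origin, for every subgradient $(\sigma,0)$ with $\sigma\ne0$. At the one remaining point of $G$ we claim that

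$$\partial^2f(0,0)(u)=\{(z_1,0)\mid z_1u_1\ge0\}.\tag{13}$$

At the other points of $G$ near $(0,0)$, the matrices $H$ tend to zero, and $W(u)$ consists of multiples of $(1,\pm4r^3)$. By (W1), all limits belong to the right-hand side of (13). A Fréchet normal $(z,-u)$ at $(0,0)$ itself satisfies $u_1=0$ and $z_2=0$, as the curves $(0,0,\sigma,0)$ and $(0,r,0,4r^3)$ in $G$ show. This proves "$\subseteq$". The reverse inclusion follows from (F) at $y=(\pm r^4,r)$, $s=(0,4r^3)$, by letting $r\to0$.

The right-hand side of (13) is precisely (2) for the dependent vectors $(1,0)$, $(-1,0)$, $(0,0)$ and $v=(0,0,1)$. If such frames were admitted, $f$ would satisfy condition (a) of Theorem 11 but not condition (c).

## References

[1] N. H. Chieu, G. M. Lee, B. S. Mordukhovich, and T. T. A. Nghia. Coderivative characterizations of maximal monotonicity for set-valued mappings. *J. Convex Anal.*, 23:461–480, 2016.

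[2] K. Emich and R. Henrion. A simple formula for the second-order subdifferential of maximum functions. WIAS Preprint No. 1819, Berlin, 2013.

[3] H. Gfrerer and J. V. Outrata. On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications. *Optimization*, 65:671–700, 2016.

[4] N. T. V. Hang and M. E. Sarabi. A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions. Preprint, 2024.

[5] M. R. Hestenes. Extension of the range of a differentiable function. *Duke Math. J.*, 8:183–192, 1941.

[6] A. S. Lewis, J. Liang, and T. Tian. Partial smoothness and constant rank. *SIAM J. Optim.*, 32:276–291, 2022.

[7] A. S. Lewis and S. Zhang. Partial smoothness, tilt stability, and generalized Hessians. *SIAM J. Optim.*, 23:74–94, 2013.

[8] B. S. Mordukhovich. *Variational Analysis and Generalized Differentiation I: Basic Theory*. Springer, Berlin, 2006.

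[9] B. S. Mordukhovich and R. T. Rockafellar. Second-order subdifferential calculus with applications to tilt stability in optimization. *SIAM J. Optim.*, 22:953–986, 2012.

[10] B. S. Mordukhovich and M. E. Sarabi. Generalized differentiation of piecewise linear functions in second-order variational analysis. *Nonlinear Anal.*, 132:240–273, 2016.

[11] R. T. Rockafellar. Favorable classes of Lipschitz continuous functions in subgradient optimization. In E. Nurminski, editor, *Progress in Nondifferentiable Optimization*. IIASA, Laxenburg, 1982.

[12] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[13] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton, 1970.
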